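\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Shapley value of music subscriptions\\ under diminishing returns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user subscribes to a streaming platform if the utility of its catalog reaches a threshold. We study how the Shapley value divides her fee among $n$ artists when utility is nondecreasing and submodular. The main result needs neither smoothness nor small artists. Two such utilities, with values in $[0,1]$ and uniformly within $\varepsilon$ of each other, produce divisions whose $\ell_1$ distance, averaged over thresholds, is $O((\varepsilon\log n)^{1/8})$. The worst case vanishes if and only if $\varepsilon\log n$ does. Without submodularity, it does not vanish even for $\varepsilon=n^{-1/2}$. When each artist alone provides a fraction $o(1/\log n)$ of total utility, we obtain an asymptotic formula for the division at most thresholds. Finally, if the submodular utility is uniformly close to a fixed smooth concave function (with positive slope) of the share of streams covered, and each artist's share is small, then at each fixed interior threshold the Shapley value is close to the user-centric index.
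\end{abstract}

\newpage

\section{Introduction}

Music is now sold mostly by subscription. Listeners pay a flat fee for a whole catalog, so no price reveals what each artist is worth, and the platform needs a rule to divide the money. The \textit{pro-rata} method pools all fees and pays in proportion to total streams. The \textit{user-centric} method divides each fee in proportion to the streams of the user who paid it (e.g., Alaei et al., 2022; Berganti\~{n}os and Moreno-Ternero, 2025).

Berganti\~{n}os and Moreno-Ternero (2024) derive a third method from the Shapley value. To define a game, they must decide which users a group of artists could retain. In their \textit{pessimistic} game, the group retains a user if it contains all the artists she streamed. In their \textit{optimistic} game, one of those artists suffices. Both games yield the \textit{Shapley index}, which splits each fee equally among the artists the user streamed.\footnote{Ginsburgh and Zang (2003) obtained the analogous rule for museum passes. Shiller and Waldfogel (2013) compute Shapley values for bundles of songs from survey data on valuations.} As they remark, the first game discards a user who keeps 99\% of her streams, and the second counts a user who keeps 1\%.

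Actual subscribers lie in between. They stay if the catalog is good enough, and they replace missing artists with others. We therefore give each user a utility over catalogs and a threshold, and ask what the Shapley value pays.

This creates a difficulty that the two extreme games avoid. Utilities can only be known approximately, and a subscription is a discontinuous function of utility. An error that is small for the catalog as a whole can far exceed the contribution of a typical artist, and so change which artist tips the user's decision. It is not clear that approximate knowledge of preferences says anything about the Shapley value. In general it need not: with $n$ artists, an error of $n^{-1/2}$ can redirect a fixed fraction of the fee.

Our main result is that \textit{diminishing returns} (submodularity) remove this difficulty, up to a logarithm. If two utilities with diminishing returns and values in $[0,1]$ differ by at most $\varepsilon$, the total discrepancy between the payments they induce, averaged over thresholds, is at most a constant times $(\varepsilon\log n)^{1/8}$ (Theorem \ref{main}). Nothing else is assumed. The catalog may mix superstars with artists of all smaller sizes, and the arrival of one artist may wipe out the contribution of another. The condition $\varepsilon\log n\to0$ is also necessary for the worst case to vanish.

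We then compute the payments. With diminishing returns, and if each artist alone provides a fraction $o(1/\log n)$ of total utility, at most thresholds the fee is divided approximately in proportion to expected marginal utilities in a random catalog that is just good enough on average (Theorem \ref{formula}). Suppose further that utility is close to a smooth concave function, with positive slope, of the share of streams covered. Then, for small stream shares and at each fixed interior threshold, the division is approximately user-centric, with no condition on $n$ (Theorem \ref{streams} and Corollary \ref{uc}). For such users, thresholds of 99\% and of 1\% both lead to the user-centric index, although the two extreme games lead to the Shapley index.

The closest antecedents are the theorems of Neyman (1982, 1988) on weighted majority games, which correspond to additive utilities. Our proofs do not use them. We cut a random order of the artists into logarithmically many stretches on which utility is nearly additive. On each stretch we apply an inequality for nearly additive games that allows for large players.

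Section 2 fixes notation. Section 3 defines the subscription game and proves that inequality. Section 4 contains the three theorems, and Section 5 compares them with earlier work. Section 6 discusses their scope. The appendix shows that neither the logarithm nor diminishing returns can be dropped.

\section{Preliminaries}

A \textbf{streaming problem} $(N,M,t)$ consists of a set of artists $N=\{1,\dots,n\}$, a finite set of users $M$, and the number $t_{ij}$ of times that user $j$ streamed artist $i$. Each user pays $1$. We write $T^j=\sum_i t_{ij}$, assumed positive, and $L^j=\{i:t_{ij}>0\}$. The \textbf{user-centric index} and the \textbf{Shapley index} are
\[
U_i(N,M,t)=\sum_{j\in M}\frac{t_{ij}}{T^j},\qquad
Sh_i(N,M,t)=\sum_{j\in M:\,i\in L^j}\frac1{|L^j|}.
\]

For a vector $w$, let $w(S)=\sum_{i\in S}w_i$ and $\|w\|=\sum_i|w_i|$. Logarithms are natural. Unless we say otherwise, $C$ is an absolute constant, which may change from line to line.

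The marginal contribution of $i$ to a function $f:2^N\to\mathbb R$ is
\[
\partial_if(S)=f(S\cup\{i\})-f(S\setminus\{i\}).
\]
It does not depend on whether $i\in S$. Give the artists independent \textbf{arrival times} $X_i$, uniform on $[0,1]$, and let $S_s=\{i:X_i\le s\}$. Artists then arrive in a uniformly random order, so the Shapley value (Shapley, 1953) of $i$ in the game $f-f(\varnothing)$ is $\int_0^1\E\,\partial_if(S_s)\,ds$ (Owen, 1972). By independence,
\begin{align}
\frac{d}{ds}\E f(S_s)&=\sum_i\E\,\partial_if(S_s),\label{id1}\\
\E\big[f(S_s)(\one\{X_i\le s\}-s)\big]&=s(1-s)\,\E\,\partial_if(S_s).\label{id2}
\end{align}
We use the Efron--Stein and Hoeffding inequalities (e.g., Boucheron et al., 2013) in the forms
\begin{align}
\operatorname{Var}f(S_s)&\le s(1-s)\sum_i\E\big[(\partial_if(S_s))^2\big],\label{es}\\
\Pr\Big(\Big|\sum_ic_i(\one\{X_i\le s\}-s)\Big|>z\Big)&\le2\exp\Big(-2z^2\Big/\sum_ic_i^2\Big).\label{hoe}
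\end{align}
Finally, let $\Lambda(x)=x\sqrt{\log(e/x)}$, with $\Lambda(0)=0$. On $[0,1]$, this function is increasing and concave, and $\Lambda(x)\ge x$.

\section{The subscription game}

A \textbf{utility} is a nondecreasing function $u:2^N\to\mathbb R$. It is \textbf{normalized} if $u(\varnothing)=0$ and $u(N)=1$. Suppose that each user $j$ has a normalized utility $u_j$ and a threshold $q_j\in(0,1]$. The \textbf{subscription game} assigns to each catalog the fees that it would raise:
\[
V(S)=|\{j\in M:u_j(S)\ge q_j\}|.
\]

Given a utility $u$ and $q\in\mathbb R$, artist $i$ is the \textbf{pivot} if
\[
u(S_{X_i}\setminus\{i\})<q\le u(S_{X_i}).
\]
Let $\varphi_i(u,q)$ be the probability of this event. Then $\varphi(u,q)$ is a probability vector if $u(\varnothing)<q\le u(N)$, and it is zero otherwise. The Shapley value of the subscription game is
\[
Sh(N,V)=\sum_{j\in M}\varphi(u_j,q_j),
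\]
so we may study one user at a time. Artists whose marginal contributions all vanish can be removed without affecting the others' payments.

The two games of Berganti\~{n}os and Moreno-Ternero (2024) arise at the extreme thresholds.

\begin{proposition}\label{extreme}
Suppose that, for each $j$ and $S$, $\partial_iu_j(S)>0$ if and only if $i\in L^j$. If $q_j=1$ for each $j$, then $V$ is the pessimistic game. If $q_j\le\min_{i\in L^j}u_j(\{i\})$ for each $j$, then $V$ is the optimistic game. In both cases, $Sh(N,V)$ is the Shapley index.
\end{proposition}

\begin{proof}
In the first case, $j$ subscribes if and only if $L^j\subset S$, and the pivot is the last member of $L^j$ to arrive. In the second, she subscribes if and only if $L^j\cap S\ne\varnothing$, and the pivot is the first one.
\end{proof}

The next inequality is our tool for the other thresholds. It shows when a nearly additive utility pays all but the $\ell$ largest artists at nearly a common rate $\lambda$ per unit of weight.

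\begin{proposition}\label{key}
Let $u$ be a utility, let $w_1\ge\dots\ge w_n>0$ add up to $1$, and suppose that $|\partial_ku(S)-w_k|\le e_k$ for each $k$ and $S$. Let $q\in\mathbb R$, $\ell\in\{0,\dots,n-1\}$, $\delta\in(0,\frac12]$ and $\beta\in(0,1]$. Write $\varphi=\varphi(u,q)$ and
\[
\zeta=\sum_ke_k,\quad B_k=\sum_{i\ge k}w_i,\quad x_k=\frac1{\max\{B_k,\beta\}},\quad
\lambda=\frac{\sum_{k>\ell}\varphi_k}{B_{\ell+1}}.
\]
Let $\eta$ be the probability that a pivot exists and arrives outside $[\delta,1-\delta]$. Then
\begin{equation}\label{master}
\sum_{k>\ell}|\varphi_k-\lambda w_k|\le2\eta+2\lambda\beta+\frac{4\zeta}{\beta}
+\frac{28}{\delta}\sum_{k>\ell}x_kw_k\sqrt k\,\Lambda(\varphi_k).
\end{equation}
\end{proposition}

\begin{proof}
Let $v(S)=\one\{u(S)\ge q\}$. For each $k$, consider the game in which a uniformly random fraction of artist $k$ is always available:
\[
v^k(S)=\int_0^1\one\big\{(1-y)u(S\setminus\{k\})+y\,u(S\cup\{k\})\ge q\big\}\,dy.
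\]
It is nondecreasing and takes values in $[0,1]$. Let $\omega(s)=\min\{1,s/\delta,(1-s)/\delta\}$, and define
\[
p_i=\int_0^1\omega(s)\,\E\,\partial_iv(S_s)\,ds,\qquad
\psi_{ik}=\int_0^1\omega(s)\,\E\,\partial_iv^k(S_s)\,ds.
\]
As $p_i=\E[\omega(X_i)\one\{i\text{ is the pivot}\}]$, we have $0\le p_i\le\varphi_i$ and $\sum_i(\varphi_i-p_i)\le\eta$. Also, $\psi_{ik}\ge0$ and, by (\ref{id1}), $\sum_i\psi_{ik}\le1$.

\medskip
\textit{Step 1. For each pair $i\ne k$,}
\begin{equation}\label{recip}
|w_k\psi_{ik}-w_i\psi_{ki}|\le e_k\psi_{ik}+e_i\psi_{ki}.
\end{equation}

Fix $S\subset N\setminus\{i,k\}$. Let $f(x,y)$ be the function on $[0,1]^2$, affine in each variable, whose values at $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$ are those of $u-q$ at $S$, $S\cup\{i\}$, $S\cup\{k\}$, $S\cup\{i,k\}$. Its partial derivatives are nonnegative, with $|f_x-w_i|\le e_i$ and $|f_y-w_k|\le e_k$. Hence
\[
|w_kf_x-w_if_y|=|(w_k-f_y)f_x-(w_i-f_x)f_y|\le e_kf_x+e_if_y.
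\]
Multiply by $\chi'(f)$, where $\chi:\mathbb R\to[0,1]$ is smooth and nondecreasing, and integrate over the square. When $\chi$ converges pointwise to the indicator of $[0,\infty)$,
\[
\iint\chi'(f)f_x\,dx\,dy=\int_0^1\big[\chi(f(1,y))-\chi(f(0,y))\big]dy\longrightarrow\partial_iv^k(S).
\]
Likewise, $\iint\chi'(f)f_y\to\partial_kv^i(S)$. Therefore
\[
|w_k\partial_iv^k(S)-w_i\partial_kv^i(S)|\le e_k\partial_iv^k(S)+e_i\partial_kv^i(S).
\]
Neither side changes if $i$ or $k$ is added to $S$, so this holds for every $S\subset N$. Taking $S=S_s$ and integrating the expectation against $\omega$ gives (\ref{recip}).

\medskip
\textit{Step 2. If $c\in[-1,1]^N$ is constant on $\{i:i>k\}$, then}
\begin{equation}\label{local}
\Big|\sum_ic_i(p_i-\psi_{ik})\Big|\le\frac7\delta\sqrt k\,\Lambda(\varphi_k).
\end{equation}

Both $v(S)$ and $v^k(S)$ lie between $v(S\setminus\{k\})$ and $v(S\cup\{k\})$. Thus $F=v-v^k$ satisfies $|F|\le\partial_kv$. Note that $\partial_kv$ is an indicator function and $\int_0^1\E\,\partial_kv(S_s)\,ds=\varphi_k$.

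Write $c_i=\bar c+c_i'$, where $|\bar c|\le1$, $|c'_i|\le2$, and $c'_i=0$ for $i>k$. By (\ref{id1}) and integration by parts,
\[
\Big|\sum_i(p_i-\psi_{ik})\Big|=\Big|\int_0^1\omega'(s)\,\E F(S_s)\,ds\Big|\le\frac{\varphi_k}\delta.
\]
Let $Z_s=\sum_ic_i'(\one\{X_i\le s\}-s)$. As $\omega(s)\le2s(1-s)/\delta$, (\ref{id2}) gives
\[
\Big|\sum_ic_i'(p_i-\psi_{ik})\Big|\le\frac2\delta\int_0^1\E\big[\partial_kv(S_s)\,|Z_s|\big]ds.
\]
By (\ref{hoe}), each event $A$ of probability $x>0$ satisfies\footnote{This is the usual argument for the level-one inequality on Boolean functions (e.g., O'Donnell, 2014).}
\begin{align*}
\E[\one_A|Z_s|]&\le\int_0^\infty\min\{x,2e^{-z^2/(2k)}\}\,dz\\
&\le x\sqrt{2k\log(2/x)}+x\sqrt{\pi k/2}\le3\sqrt k\,\Lambda(x).
\end{align*}
By Jensen's inequality, the contribution of $c'$ is at most $6\sqrt k\,\Lambda(\varphi_k)/\delta$. Adding that of $\bar c$ proves (\ref{local}).

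\medskip
\textit{Step 3. Reduction to pairwise comparisons.}

Let $Q_k=\sum_{i\ge k}p_i$, $\lambda_k=Q_k/B_k$, and
\[
r_k=p_k-\lambda_kw_k=\frac1{B_k}\sum_{i>k}(w_ip_k-w_kp_i).
\]
Let $K$ be the largest $k$ with $B_k\ge\beta$. For $k<n$, we have $Q_{k+1}=\lambda_kB_{k+1}-r_k$, that is, $\lambda_{k+1}=\lambda_k-r_k/B_{k+1}$. Hence
\[
\sum_{\ell<k\le K}|p_k-\lambda_{\ell+1}w_k|
\le\sum_{\ell<k\le K}\Big(|r_k|+w_k\sum_{\ell<i<k}\frac{|r_i|}{B_{i+1}}\Big)
\le2\sum_{\ell<k\le K}|r_k|.
\]
Moreover, $0\le(\lambda-\lambda_{\ell+1})B_{\ell+1}\le\eta$, and the artists after $K$ have total weight less than $\beta$. As the numbers $\varphi_k-\lambda w_k$, $k>\ell$, add up to zero,
\begin{equation}\label{red}
\sum_{k>\ell}|\varphi_k-\lambda w_k|=2\sum_{k>\ell}(\lambda w_k-\varphi_k)^+
\le2\eta+2\lambda\beta+4\sum_{\ell<k\le K}|r_k|.
\end{equation}

\medskip
\textit{Step 4. Conclusion.}

Let $\gamma_k=\operatorname{sign}(r_k)/B_k$ if $\ell<k\le K$, and $\gamma_k=0$ otherwise. Set $c_{ik}=\gamma_i$ if $i<k$, $c_{kk}=0$, and $c_{ik}=-\gamma_k$ if $i>k$. Then
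\begin{align*}
\sum_{\ell<k\le K}|r_k|&=\sum_{i<k}\gamma_i(w_kp_i-w_ip_k)=\sum_{i,k}c_{ik}w_kp_i\\
&=\sum_kw_k\sum_ic_{ik}(p_i-\psi_{ik})+\sum_{i<k}\gamma_i(w_k\psi_{ik}-w_i\psi_{ki}).
\end{align*}
The column $(c_{ik})_{i\in N}$ vanishes if $k\le\ell$. Otherwise, it is constant on $\{i>k\}$, and it is bounded by $x_k$ in absolute value because $|\gamma_i|\le x_i\le x_k$ for $i\le k$. By (\ref{local}), the first term is at most $\frac7\delta\sum_{k>\ell}x_kw_k\sqrt k\,\Lambda(\varphi_k)$. By (\ref{recip}), the second is at most $\beta^{-1}\sum_ke_k\sum_i\psi_{ik}\le\zeta/\beta$. Substituting in (\ref{red}) gives (\ref{master}).
\end{proof}

When applying Proposition \ref{key}, we shall use the bound
\begin{equation}\label{harm}
\sum_{k>\ell}x_kw_k\le\int_0^{B_{\ell+1}}\frac{db}{\max\{b,\beta\}}\le\log(e/\beta).
\end{equation}

A first consequence concerns a user who stays whenever a fraction $q\in(0,1)$ of her streams is available. However concentrated her listening is, the long tail of her list is paid approximately per stream.

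\begin{corollary}\label{tail}
Let $w_1\ge\dots\ge w_n>0$ be the stream shares of a user, and let $u(S)=w(S)$. For each $q\in(0,1)$ and $1\le\ell<n$, there is $\lambda\ge0$ such that
\[
\sum_{k>\ell}|\varphi_k(u,q)-\lambda w_k|\le\frac{C\,\ell^{-1/5}}{q(1-q)}.
\]
\end{corollary}

\begin{proof}
Apply (\ref{master}) with $\zeta=0$, $\beta=B_{\ell+1}/\ell$ and $\delta=\ell^{-1/5}/2$. Then $\lambda\beta\le1/\ell$, and the integral in (\ref{harm}) equals $\log(e\ell)$. Markov's inequality for $w(S_\delta)$ and $w(N\setminus S_{1-\delta})$ gives $\eta\le\delta/q+\delta/(1-q)$. Shapley values in a weighted majority game are ordered as the weights, so $\varphi_k\le1/k$. The last term of (\ref{master}) is thus at most $56\,\ell^{-3/10}\log^{3/2}(e\ell)\le C\ell^{-1/5}$.
\end{proof}

\section{Stability and the form of the payments}

We now replace additivity with the requirement that an artist adds less to a larger catalog.

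\medskip
\textbf{Diminishing returns.} For each $i\in N$ and $S\subset S'\subset N$, $\partial_iu(S)\ge\partial_iu(S')$.
\medskip

This holds, for instance, if $u(S)$ is the expected value of the best option among $S$ and an outside option, whatever the joint distribution of the (integrable) values. Write
\[
G(s)=\E\,u(S_s),\qquad G_i(s)=\E\,\partial_iu(S_s).
\]
Under diminishing returns, each $G_i$ is nonincreasing. As $G'=\sum_iG_i$, the polynomial $G$ is nondecreasing and concave on $[0,1]$.\footnote{This concavity is a standard tool in submodular optimization (e.g., Calinescu et al., 2011).}

We measure the discrepancy between the payments induced by two utilities by
\[
d(u,\tilde u)=\int_{\mathbb R}\|\varphi(u,q)-\varphi(\tilde u,q)\|\,dq.
\]
If both take values in $[0,1]$, this is an average over thresholds, and it is at most $2$. The norm is inside the integral, so errors at different thresholds do not offset each other.

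\begin{theorem}\label{main}
There are absolute constants $C,c>0$ such that the following holds for each $n\ge2$ and $\varepsilon\in(0,1]$.
\begin{enumerate}
\item[(a)] If $u$ and $\tilde u$ are utilities with diminishing returns and values in $[0,1]$, and $|u(S)-\tilde u(S)|\le\varepsilon$ for each $S\subset N$, then
\[
d(u,\tilde u)\le C(\varepsilon\log n)^{1/8}.
\]
\item[(b)] Some such pair satisfies $d(u,\tilde u)\ge c\min\{1,\varepsilon\log n\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (b) is proved in the appendix. We prove (a) in three steps.

\medskip
\textit{Step 1. Nearly additive pairs.} Let $f$ and $\tilde f$ be utilities on a finite set $W$ that differ by at most $\varepsilon$. Suppose that all marginal contributions of each $k\in W$, to either utility, lie in $[z_k-e_k,z_k]$. Let $Y=\sum_kz_k$ and $Z=\sum_ke_k$. We claim that, for each $\alpha\in(0,\frac12]$,
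\begin{equation}\label{pair}
d(f,\tilde f)\le C\big(\alpha Y+Z/\alpha+\varepsilon\alpha^{-9/2}\big).
\end{equation}

Remove the artists with $z_k=0$. If none remains, there is nothing to prove. Both sides of (\ref{pair}) are homogeneous of degree one in $(f,\tilde f,z,e,\varepsilon)$, so we may assume that $Y=1$, allowing any $\varepsilon>0$. Put $w=z$, label the artists by decreasing weight, and write $\varphi=\varphi(f,q)$ and $\tilde\varphi=\varphi(\tilde f,q)$.

Given the arrival times, the thresholds at which $k$ is the pivot for $f$ form an interval of length at most $w_k$. Its endpoints are within $\varepsilon$ of those of the corresponding interval for $\tilde f$. Also, $\sum_k\varphi_k$ is the indicator of $(f(\varnothing),f(W)]$, an interval of length at most $1$. Thus
\begin{equation}\label{ints}
\int\varphi_k\,dq\le w_k\le\frac1k,\quad
\int|\varphi_k-\tilde\varphi_k|\,dq\le2\varepsilon,\quad
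\int\Big|\sum_k(\varphi_k-\tilde\varphi_k)\Big|dq\le2\varepsilon.
\end{equation}
Let $\ell=\lceil\alpha^{-9/2}\rceil$. If $|W|\le\ell$, the middle inequality proves (\ref{pair}).

Otherwise, apply Proposition \ref{key} with $\delta=\beta=\alpha$ and integrate over $q$. Each artist arrives outside $[\alpha,1-\alpha]$ with probability $2\alpha$, so $\int\eta\,dq\le2\alpha$. By (\ref{ints}), $\int\lambda\,dq\le1$. Jensen's inequality, on an interval of length $1$ outside which $\varphi=0$, gives $\int\Lambda(\varphi_k)\,dq\le\Lambda(1/k)$. As $\sqrt k\,\Lambda(1/k)=\sqrt{\log(ek)/k}$ decreases in $k$, (\ref{harm}) bounds the integral of the last term of (\ref{master}) by
\[
28\,\alpha^{5/4}\log(e/\alpha)\sqrt{\log(e\alpha^{-9/2})}\le C\alpha.
\]
Therefore
\[
\int\sum_{k>\ell}|\varphi_k-\lambda w_k|\,dq\le C\alpha+4Z/\alpha.
\]
The same holds for $\tilde\varphi$ and its rate $\tilde\lambda$. The two rates are close because
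\[
|\lambda-\tilde\lambda|B_{\ell+1}\le\Big|\sum_k(\varphi_k-\tilde\varphi_k)\Big|+\sum_{k\le\ell}|\varphi_k-\tilde\varphi_k|.
\]
By (\ref{ints}) and the triangle inequality, $d(f,\tilde f)\le(4\ell+2)\varepsilon+C\alpha+8Z/\alpha$. This proves (\ref{pair}).

\medskip
\textit{Step 2. One stretch of the order.} Fix $0\le s<s'\le1$ and condition on $A=S_s$ and $W=S_{s'}\setminus S_s$. The members of $W$ arrive in a uniformly random order. Hence the conditional probability that $k\in W$ is the pivot for $u$ is $\varphi_k(f,q)$, where $f(S)=u(A\cup S)$ for $S\subset W$. By diminishing returns, the marginal contributions of $k$ to $f$ lie between
\[
a_k=\partial_ku(A\cup W)\quad\text{and}\quad b_k=\partial_ku(A).
\]
Set $a_k=b_k=0$ for $k\notin W$. As $\partial_ku(S_s)$ and $\partial_ku(S_{s'})$ are independent of $X_k$,
\begin{equation}\label{means}
\E\,a_k=(s'-s)G_k(s'),\qquad\E\,b_k=(s'-s)G_k(s).
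\end{equation}
Let $D=\sum_k(b_k-a_k)$, and define $\tilde f,\tilde a,\tilde b,\tilde D$ in the same way from $\tilde u$. For each $S\subset W$,
\[
a(S)\le f(S)-f(\varnothing)\le\tilde f(S)-\tilde f(\varnothing)+2\varepsilon\le\tilde b(S)+2\varepsilon.
\]
Thus $\sum_k(a_k-\tilde b_k)^+\le2\varepsilon$ and, symmetrically, $\sum_k(\tilde a_k-b_k)^+\le2\varepsilon$.

Let $[z_k-e_k,z_k]$ be the smallest interval containing $[a_k,b_k]$ and $[\tilde a_k,\tilde b_k]$. Its length is at most the sum of their lengths and of the gap between them. So Step 1 applies to $(f,\tilde f)$ with
\begin{equation}\label{YZ}
Y\le b(W)+\tilde b(W),\qquad Z\le D+\tilde D+4\varepsilon.
\end{equation}

\medskip
\textit{Step 3. Adding up the stretches.} Let $\alpha=(\varepsilon\log n)^{1/8}$. We may assume that $\alpha\le\frac12$. Let $h=\alpha^2$ and $s_r=(1+h)^{-r}$, and let $R$ be the first index with $s_R\le h/n$. Then
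\[
R\le Ch^{-1}\log(n/h)\le C\alpha^{-5/2}\log n.
\]
Apply Step 2 to each stretch $(s_r,s_{r-1}]$, $r=1,\dots,R$, and mark its objects with the index $r$. This stretch has length $hs_r$. By (\ref{means}) and concavity,
\begin{align*}
\sum_r\E D_r&=h\sum_rs_r\big(G'(s_r)-G'(s_{r-1})\big)\le-h\int_0^1sG''(s)\,ds\\
&=h\big(G(1)-G(0)-G'(1)\big)\le h.
\end{align*}
On each stretch, $b(W)$ exceeds the increment of $u$ by at most $D$, and these increments add up to at most $1$. The same statements hold for $\tilde u$. By (\ref{YZ}),
\[
\sum_r\E Y_r\le2(1+h),\qquad\sum_r\E Z_r\le2h+4\varepsilon R.
\]
For each $q$, the vector $\varphi(u,q)$ equals $\sum_r\E\,\varphi(f_r,q)$ plus the contribution of pivots arriving by time $s_R$. The latter has norm at most $ns_R\le h$, and it vanishes for $q\notin[0,1]$. Consequently, by (\ref{pair}),
\begin{align*}
d(u,\tilde u)&\le2h+\sum_r\E\,d(f_r,\tilde f_r)
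\le C\Big(\alpha+\frac{h+\varepsilon R}{\alpha}+\varepsilon R\,\alpha^{-9/2}\Big)\\
&\le C\big(\alpha+\alpha^{-7}\varepsilon\log n\big)\le C\alpha,
\end{align*}
as desired.
\end{proof}

Errors in the threshold are a special case. Applying (a) to $u/2$ and $(u+\varepsilon)/2$ gives
\[
\int\|\varphi(u,q+\varepsilon)-\varphi(u,q)\|\,dq\le C(\varepsilon\log n)^{1/8}
\]
for each utility with diminishing returns and values in $[0,1]$.\footnote{Statement (a) also holds when both utilities have increasing returns. Replace each with its dual $u^*(S)=1-u(N\setminus S)$. Reversing the order of arrival shows that $\varphi(u^*,q)=\varphi(u,1-q)$ for all but finitely many $q$.}

\bigskip

We turn to the form of the payments. Let $u$ be normalized. Then $G'>0$ on $(0,1)$, so each $q\in(0,1)$ determines a unique $\tau\in(0,1)$ with $G(\tau)=q$. A catalog that includes each artist with probability $\tau$ is, on average, just good enough. The \textbf{marginal shares} at $q$ are
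\[
\mu_i(q)=\frac{G_i(\tau)}{G'(\tau)},\qquad i\in N.
\]
The next result compares them with the Shapley value. Besides the size of the artists, its bound involves only the function $G$ of one variable. The marginal contributions of individual artists need not be close to their means.

\begin{theorem}\label{formula}
Let $n\ge2$, let $u$ be a normalized utility with diminishing returns, and let $\Delta=\max_iu(\{i\})$.
\begin{enumerate}
\item[(a)] Let $q=G(\tau)\in(0,1)$, and let $h\in(0,\frac12]$ satisfy $(1+h)\tau\le1$. Then $\|\varphi(u,q)-\mu(q)\|\le C\sqrt{\theta+\nu}$, where
\[
\theta=\frac{G'((1-h)\tau)-G'((1+h)\tau)}{G'(\tau)},\qquad
\nu=\frac1h\sqrt{\frac{\Delta}{\tau G'(\tau)}}.
\]
\item[(b)] $\displaystyle\int_0^1\|\varphi(u,q)-\mu(q)\|\,dq\le C(\Delta\log n)^{1/8}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first specialize Proposition \ref{key}. In its setting, take $\ell=0$ and $\delta=\frac14$. Suppose that a pivot exists, so that $\lambda=1$, and that $w_1\le\rho\le1$. We claim that
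\begin{equation}\label{small}
\|\varphi-w\|\le4\eta+C\big(\sqrt\zeta+\rho^{1/4}\big).
\end{equation}
Let $\kappa=\sqrt{\rho\log(e/\rho)}$. As $kw_k\le1$ and $\Lambda(\varphi_k)\le\max\{\varphi_k,w_k\}\sqrt{\log(e/w_k)}$, we have $w_k\sqrt k\,\Lambda(\varphi_k)\le\kappa\max\{\varphi_k,w_k\}$. By (\ref{master}) and (\ref{harm}),
\[
\|\varphi-w\|\le2\eta+2\beta+\frac{4\zeta}\beta+112\,\kappa\Big(\log\frac e\beta+\frac{\|\varphi-w\|}{2\beta}\Big).
\]
Take $\beta=112\kappa+\sqrt\zeta$; if this exceeds $1$, (\ref{small}) is trivial. The coefficient of $\|\varphi-w\|$ on the right is then at most $\frac12$. As $\kappa\log(e/\kappa)\le C\rho^{1/4}$, (\ref{small}) follows.

\medskip
(a) We may assume that $\theta,\nu\le\frac12$. Let $s_\pm=(1\pm h)\tau$ and $y=2h\tau G'(\tau)$. For $s\in[s_-,s_+]$, we have $|G'(s)-G'(\tau)|\le\theta G'(\tau)$. All marginal contributions are at most $\Delta$, so (\ref{es}) gives
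\[
\operatorname{Var}u(S_s)\le\Delta sG'(s)\le\tfrac94\Delta\tau G'(\tau)\le(\nu y)^2.
\]
The values of $G$ at $\tau\pm h\tau/2$ differ from $q$ by at least $y/8$. By Chebyshev's inequality, the pivot arrives outside the middle half of $[s_-,s_+]$ with probability at most $128\nu^2$.

Define $A,W,f,a,b,D$ for the stretch $(s_-,s_+]$ as in Step 2 of the previous proof, and let $Y=b(W)$. By (\ref{means}), $\E D=\theta y$. The increment $u(A\cup W)-u(A)$ lies in $[Y-D,Y]$. Its mean is within $\theta y$ of $y$, and its standard deviation is at most $2\nu y$. Hence
\[
\E|Y/y-1|\le2(\theta+\nu).
\]
Let $\mathcal E$ be the event that $Y\ge y/2$ and $u(A)<q\le u(A\cup W)$. It is determined by $(A,W)$, and $\Pr(\mathcal E^c)\le4(\theta+\nu)+128\nu^2$.

On $\mathcal E$, remove the artists with $b_k=0$ and apply (\ref{small}) to the utility $f/Y$, the threshold $q/Y$ and the weights $b/Y$. We can take $\zeta=D/Y\le2D/y$, and $\rho=\nu^2$ because $b_k/Y\le2\Delta/y=h\nu^2$. Here $\eta$ is the conditional probability that the pivot arrives outside the middle half of the stretch. Taking expectations,
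\[
\E\big[\one_{\mathcal E}\|\varphi(f,q)-b/Y\|\big]\le512\nu^2+C\big(\sqrt\theta+\sqrt\nu\big).
\]
On $\mathcal E$, $\|b/Y-b/y\|=|Y/y-1|$. Outside $\mathcal E$, $\|\varphi(f,q)-b/y\|\le2+|Y/y-1|$. Therefore
\[
\E\|\varphi(f,q)-b/y\|\le C\sqrt{\theta+\nu}.
\]
Finally, $\|\varphi(u,q)-\E\,\varphi(f,q)\|\le128\nu^2$. By (\ref{means}), $\E\,b_k/y=G_k(s_-)/G'(\tau)\ge\mu_k(q)$, and so $\|\E\,b/y-\mu(q)\|\le\theta$. This proves (a).

\medskip
(b) Let $h=(\Delta\log n)^{1/4}$, which we may assume to be at most $\frac12$. As $G(1/n)\le\Delta$ and $G(s)\ge s$, the thresholds with $\tau\notin[1/n,1/(1+h)]$ have measure at most $\Delta+h$. Over the remaining ones, the substitution $dq=G'(\tau)\,d\tau$ gives
\[
\int\theta\,dq\le\frac1{1-h}-\frac1{1+h}\le3h,\qquad
\int\nu^2\,dq\le\frac{\Delta\log n}{h^2}=h^2.
\]
By (a) and Jensen's inequality, the integral in (b) is at most $C\sqrt h$.
\end{proof}

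In statement (b), $\log n$ cannot be replaced with a function of smaller order (see the appendix).

\bigskip

To express the payments in terms of streams, we need a link between streams and utility. Fix a user, with stream shares $w_i=t_{ij}/T^j$. Some of her streams are \textit{on demand}: she wanted that artist and no other. The rest come from \textit{playlists} $r=1,\dots,R$, within which artists are partial substitutes. Accordingly, write $w=w^0+w^1+\dots+w^R$, with nonnegative vectors and $\pi_r=w^r(N)>0$ for $r\ge1$, and let $w^+=w-w^0$.

Call $g:[0,1]\to[0,1]$ \textbf{admissible} if it is concave and twice continuously differentiable, with $g(0)=0$, $g(1)=1$ and $g'(1)>0$. The \textbf{benchmark utility} and the \textbf{concentration} of the playlists are
\[
\bar u(S)=w^0(S)+\sum_{r=1}^R\pi_r\,g\Big(\frac{w^r(S)}{\pi_r}\Big),\qquad
H=\sum_{r=1}^R\pi_r\sum_i\Big(\frac{w^r_i}{\pi_r}\Big)^2.
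\]
The true utility need only be near the benchmark.

\begin{theorem}\label{streams}
Let $g$ be admissible and $q\in(0,1)$. Let $u$ be a normalized utility with diminishing returns such that $|u(S)-\bar u(S)|\le\varepsilon$ for each $S$. Let $\sigma$ solve $\sigma w^0(N)+g(\sigma)w^+(N)=q$. Then
\[
\Big\|\varphi(u,q)-\frac{w^0+g'(\sigma)\,w^+}{w^0(N)+g'(\sigma)\,w^+(N)}\Big\|
\le C(g,q)\big(\varepsilon+H+\max_iw_i\big)^{1/8},
\]
where $C(g,q)$ depends only on $g$ and $q$.
\end{theorem}

\begin{proof}
In this proof, constants may depend on $g$ and $q$. Let $\xi=\varepsilon+H+\max_iw_i$, which we may assume to be smaller than any given such constant.

Fix $B\subset N$. Include each artist independently, with probability $s$ if in $B$ and $s'$ otherwise, and let $G^B(s,s')$ be the expected value of $u$. Let
\[
\Gamma^B(s,s')=sw^0(B)+s'w^0(N\setminus B)+\sum_{r=1}^R\pi_r\,g\Big(\frac{sw^r(B)+s'w^r(N\setminus B)}{\pi_r}\Big).
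\]
The variance of $w^r(S)/\pi_r$ is at most $\sum_i(w_i^r/\pi_r)^2$. By Taylor's theorem, $|G^B-\Gamma^B|\le\varepsilon+CH\le C\xi$.

By diminishing returns, $G^B$ is concave in its first argument. Its derivative in that argument at $(s,s)$ is $\sum_{i\in B}G_i(s)$, and it lies between the forward and backward difference quotients with step $\sqrt\xi$. The corresponding derivative of $\Gamma^B$ is $w^0(B)+g'(s)w^+(B)$, and the second derivative of $\Gamma^B$ is bounded by $\max|g''|$. So the two first derivatives differ by at most $C\sqrt\xi$. As $B$ is arbitrary,
\begin{equation}\label{grad}
\sum_i\big|G_i(s)-w^0_i-g'(s)w_i^+\big|\le C\sqrt\xi\qquad\text{for }s\in[\sqrt\xi,1-\sqrt\xi].
\end{equation}

The function $\Gamma(s)=sw^0(N)+g(s)w^+(N)$ has slope at least $g'(1)$, and $s\le\Gamma(s)\le g'(0)s$. Thus $q/g'(0)\le\sigma\le q$. As $|G-\Gamma|\le C\xi$, the solution of $G(\tau)=q$ satisfies $|\tau-\sigma|\le C\xi$. By (\ref{grad}), $G'(\tau)\ge g'(1)/2$, and $\mu(q)$ is within $C\sqrt\xi$ of the vector in the statement.

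Apply Theorem \ref{formula}(a) with $h=\xi^{1/4}$. By (\ref{grad}), $\theta\le C(h+\sqrt\xi)$. As $\Delta\le\varepsilon+g'(0)\max_iw_i\le C\xi$, we have $\nu\le C\xi^{1/4}$. The result follows.
\end{proof}

If all streams form a single playlist, then $w^0=0$ and $H\le\max_iw_i$. Adding over users gives the following.

\begin{corollary}\label{uc}
Suppose that each user $j$ has a threshold $q_j\in(0,1)$ and a normalized utility with diminishing returns that is uniformly within $\varepsilon_j$ of $S\mapsto g_j(\sum_{i\in S}t_{ij}/T^j)$, where $g_j$ is admissible. Then
\[
\|Sh(N,V)-U(N,M,t)\|\le\sum_{j\in M}C(g_j,q_j)\Big(\varepsilon_j+\max_i\frac{t_{ij}}{T^j}\Big)^{1/8}.
\]
\end{corollary}

\section{Placing the results in the literature}

Table 1 compares our theorems with the classical results on threshold games.

\begin{center}
\small
\begin{tabular}{|l|l|l|l|}
\hline
 & Utility & Players & Thresholds\\ \hline
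Neyman (1981, 1982) & additive & small & each interior one\\ \hline
Neyman (1988) & additive & any size & each interior one\\ \hline
Theorem \ref{main} & submodular & any size & on average\\ \hline
Theorem \ref{formula}(a) & submodular & small & where $\theta,\nu$ are small\\ \hline
Theorem \ref{formula}(b) & submodular & $o(1/\log n)$ & on average\\ \hline
Theorem \ref{streams} & submodular, near $\bar u$ & small, $H$ small & each interior one\\ \hline
\end{tabular}

\medskip
Table 1. Scope of the results
\end{center}

Neyman (1982) proves that the Shapley value of a weighted majority game approaches the weights in $\ell_1$ when the largest weight is small relative to $q$ and $1-q$. The convergence in Corollary \ref{uc} with $\varepsilon_j=0$ follows from his theorem. Neyman (1981, 1988) proves that weighted majority games on a measure space have asymptotic values, first without atoms and then with them. Corollary \ref{tail} is a finite and quantitative relative of the latter result. Kurz (2018a, 2018b) studies explicit bounds on the distance between power and weights, and Zick et al.\ (2011) study how the Shapley value varies with the quota. All of this work concerns additive utilities.

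Beyond additivity, the marginal shares are the normalized integrand of the diagonal formula of Aumann and Shapley (1974). For smooth functions of finitely many nonatomic measures, that formula gives the value. Neyman and Smorodinsky (2004) obtain asymptotic values for a class of nonsmooth functions of finitely many measures, provided that there are infinitely many atoms of sufficient variety. Theorems \ref{main} and \ref{formula} assume no representation by measures, and their bounds are uniform over submodular utilities. We know of no earlier result of this kind for threshold games, nor of one that identifies the scale $1/\log n$.

In the streaming literature, several indices are known to be Shapley values of suitable games built from the streams (Gon\c{c}alves-Dosantos et al., 2024). For the user-centric index, the additive game $S\mapsto\sum_{i\in S}U_i$ suffices. Corollary \ref{uc} reaches this index from users who either pay the whole fee or leave. Berganti\~{n}os and Moreno-Ternero (2026) discuss Deezer's artist-centric method, which gives priority to active streams. Theorem \ref{streams} offers a qualified rationale for it: an on-demand stream is worth $1/g'(\sigma)$ playlist streams. For strictly concave $g$, this ratio exceeds one only if the user is sufficiently demanding.

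\section{Discussion}

Under diminishing returns, knowing a user's utility up to $o(1/\log n)$ determines the Shapley division of her fee, approximately and at most thresholds. When utility also follows streams and listening is spread out, that division is close to the user-centric one.

These statements have limits. The subscription price is held fixed. Closeness to the benchmark in Theorem \ref{streams} is an assumption on preferences, which streams alone cannot verify. The constants are not optimized, so the bounds should be read asymptotically. In Theorem \ref{main}, the parameter $\varepsilon\log n$ is the right one, but the best exponent, which lies between $1/8$ and $1$, remains open.

Our first example shows why Theorem \ref{main} must average over thresholds, and why Corollary \ref{uc} needs small shares. It uses a profile from Berganti\~{n}os and Moreno-Ternero (2024).

\begin{example}
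A user streams two artists $100$ and $200$ times, and $u(S)$ is the share of her streams covered by $S$. Then
\[
\begin{array}{c|ccc}
q & (0,\frac13] & (\frac13,\frac23] & (\frac23,1]\\[2pt] \hline
\varphi(u,q) & (\frac12,\frac12) & (0,1) & (\frac12,\frac12)
\end{array}
\]
At $q=\frac13$, an arbitrarily small change in the shares moves half of the fee. No threshold yields the user-centric division $(\frac13,\frac23)$.
\end{example}

The second example illustrates the relative price of on-demand streams.

\begin{example}
Let $g(x)=\log(1+9x)/\log10$, and suppose that half of a user's streams are on demand. The approximation in Theorem \ref{streams} gives these rounded values.
\[
\begin{array}{cccc}
q & \sigma & 1/g'(\sigma) & \text{share of the fee paid for on-demand streams}\\ \hline
0.21 & 1/9 & 0.51 & 0.34\\
0.92 & 8/9 & 2.30 & 0.70
\end{array}
\]
An undemanding user is won over while her playlists are still thin, so playlist artists matter most. A demanding user is won over when they are nearly complete, so the artists she cannot replace matter most.
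\end{example}

\section*{Appendix}

\subsection*{Tightness of the logarithm in Theorems \ref{main} and \ref{formula}}

Let $n\ge e^5$ and $R=\lfloor(\log n)/5\rfloor$. Choose pairwise disjoint sets of artists $A_r$ and $B_r$, $r=1,\dots,R$, with $|A_r|=|B_r|=49^r$. This is possible because $3\cdot49^R\le e^{5R}$. Let $A=\bigcup_rA_r$ and
\[
u(S)=\frac1{3R}\sum_{r=1}^R\big(2\cdot\one\{S\cap A_r\ne\varnothing\}+\one\{S\cap B_r\ne\varnothing\}\big).
\]
This is a normalized utility with diminishing returns, and $\Delta=2/(3R)$.

Say that a set is reached when its first member arrives. Fix $r$. Let $\mathcal E_r$ be the event that $A_r$ and $B_r$ are both reached after all the sets of larger index and before all those of smaller index. Of two disjoint sets of sizes $x<y$, the smaller is reached first with probability at most $x/y$. Hence
\[
\Pr(\mathcal E_r^c)\le8\sum_{k\ge1}49^{-k}=\tfrac16.
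\]
Divide the interval $(\frac{R-r}R,\frac{R-r+1}R]$ into thirds. On $\mathcal E_r$, if $q$ is in the middle third, the pivot belongs to $A_r$. If $q$ is in the first third, the pivot is the first member of $A_r\cup B_r$ to arrive. As $\mathcal E_r$ is symmetric in $A_r$ and $B_r$,
\[
\sum_{i\in A}\varphi_i(u,q)\ge\tfrac56\ \text{ on middle thirds},\qquad
\sum_{i\in A}\varphi_i(u,q)\le\tfrac7{12}\ \text{ on first thirds}.
\]
The middle thirds have total length $\frac13$. Therefore
\[
d\Big(u,u+\frac1{3R}\Big)\ge\frac13\cdot2\Big(\frac56-\frac7{12}\Big)=\frac16.
\]

Multiply both utilities by $\frac12\min\{1,6R\varepsilon\}$. They then take values in $[0,1]$ and differ by at most $\varepsilon$, and their discrepancy is at least $\frac1{12}\min\{1,6R\varepsilon\}$. As $R\ge(\log n)/10$, this proves Theorem \ref{main}(b) for $n\ge e^5$. For $2\le n<e^5$, use $\varepsilon\one\{1\in S\}$ and $\varepsilon\one\{2\in S\}$, whose discrepancy is $2\varepsilon$.

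As for Theorem \ref{formula}(b), the utility $u$ satisfies $G_i=2G_k$ for $i\in A_r$ and $k\in B_r$. Hence $\sum_{i\in A}\mu_i(q)=\frac23$ for each $q$, and
\[
\int_0^1\|\varphi(u,q)-\mu(q)\|\,dq\ge\frac13\cdot2\Big(\frac56-\frac23\Big)=\frac19,
\]
although $\Delta\le7/\log n$.

\subsection*{Necessity of diminishing returns}

Let $n$ be even. A user streams half of the artists three times and the others once. Let $w$ be her stream shares and $u(S)=w(S)$. Let $\tilde u(S)$ be the median of
\[
w(S)-\varepsilon,\qquad|S|/n,\qquad w(S)+\varepsilon.
\]
Then $\tilde u$ is a normalized utility within $\varepsilon$ of $u$.

Along a random order, $2n(w(S)-|S|/n)$ is a walk with steps $\pm1$, conditioned to return to zero after $n$ steps. By the reflection principle, its absolute value reaches a positive integer $k$ with probability at most
\[
2\binom n{n/2+k}\Big/\binom n{n/2}\le2e^{-k^2/n}.
\]
So, with probability at least $1-2e^{-4n\varepsilon^2}$, we have $\tilde u(S)=|S|/n$ along the whole order. For each $q\in(0,1]$, it follows that $\varphi(\tilde u,q)$ is within $4e^{-4n\varepsilon^2}$ of the equal split, which is the Shapley index of this user.

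On the other hand, $\int_0^1\varphi(u,q)\,dq=w$, which is at distance $\frac12$ from the equal split. With $\varepsilon=n^{-1/2}$,
\[
d(u,\tilde u)\ge\tfrac12-4e^{-4}>0.4.
\]
Likewise, $\|\varphi(\tilde u,q)-w\|>0.4$ for each $q\in(0,1]$. Thus Theorems \ref{main}(a) and \ref{streams} both fail for utilities that are merely nondecreasing.

\end{document}
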